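# HOW MANY PARTIALLY BLURRED OBSERVATIONS ARE WORTH $n$ CLEAN ONES?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider deconvolution with noise $(1-\alpha)\delta+\alpha g$: a fraction $\alpha$ of the observations is blurred, and we are not told which ones. Densities are known to be estimable at the same rates as from clean data. We ask whether blurred data can replace clean data in every decision problem, and we find the exact order of the sample size this requires. For $s$-Hölder densities in dimension $d$, simulating $n$ clean observations in total variation takes
$$N\asymp n^{\gamma},\qquad \gamma=1+\frac{m}{m+\tau}\Big(\frac d{2s}-1\Big)_+,\qquad \tau=\min\Big\{1,\frac{2(s+d)}{s(d+2)}\Big\},$$
partially blurred ones. Here $m$ is the largest local odds that an observation is blurred, rounded up to an integer. Blurring thus costs a constant factor if $s\ge d/2$. If $s<d/2$, any positive amount of it costs a power of $n$, and the exponent is a step function of $\alpha$ with infinitely many jumps.

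**Keywords.** Density deconvolution. Partial contamination. Le Cam deficiency. Poisson processes.

**AMS Classification.** 62B15, 62G07, 62G20.

## 1. INTRODUCTION

### 1.1. Statistical setting

Let $\mathbb X$ be either $\mathbb R^d$ or the torus $\mathbb R^d/\mathbb Z^d$, and let $D=[0,1)^d$. The data are
$$Y_i=X_i+\varepsilon_i,\qquad i=1,\dots,N,$$
where all variables are independent, $X_i$ has an unknown density $f$, and $\varepsilon_i$ has the known law
$$G(dx)=(1-\alpha)\delta(dx)+\alpha g(x)dx,\qquad 0<\alpha<1 .$$
We make two assumptions.

**(A1)** The density $g$ is bounded. If $\mathbb X=\mathbb R^d$, moreover $\sum_{j\in\mathbb Z^d}\sup_{j+D}g<\infty$.

**(A2)** The Fourier transform of $G$ has no zero.

Assumption (A2) is automatic for $\alpha\le 1/2$. By Wiener's lemma it provides a finite signed measure $\mu$ with $\mu\star G=\delta$.

The model goes back to Hesse [7]. For $\alpha<1/2$, Duval [5] obtains $\mu=\sum_{j\ge0}\alpha^j(\delta-g)^{\star j}$ by a fixed point iteration. This turns an estimator of $G\star f$ into an estimator of $f$ with the same rate. Lepski and Willer [11, 12] prove lower bounds and, under (A2), adaptive upper bounds for all $\alpha<1$ over anisotropic classes. Behind these works is a question stated in [12]. If the blurred observations were labelled, one could discard them and lose only a constant fraction of the sample. Can one do as well without the labels? For the estimation of $f$ in $L_p$, the answer is positive.

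We answer this question for all decision problems at once, using the deficiency of Le Cam [10]. As in [5], inference takes place on the window $D$. A *clean observation* is $X_i$ if $X_i\in D$, and a symbol $\partial$ otherwise. On the torus it is simply $X_i$. Let $P_f$ be the law of $Y_1$ and $P_f^0$ that of a clean observation. For a class $\mathcal F$ of densities, set
$$\Delta(N,n)=\inf_{\mathsf T}\sup_{f\in\mathcal F}\big\|\mathsf TP_f^{\otimes N}-(P_f^0)^{\otimes n}\big\|_{TV}\in[0,1],$$
where the infimum is over Markov kernels. If $\Delta(N,n)<\epsilon$, any procedure designed for $n$ clean observations can be run on the output of $\mathsf T$. Its risk for any loss with values in $[0,1]$ then changes by at most $\epsilon$. We determine the order of
$$N_\epsilon(n)=\min\{N:\Delta(N,n)\le\epsilon\}$$
over Hölder balls, for every smoothness, dimension and $\alpha$.

The closest results on deficiencies concern Gaussian approximation. For $d=1$, density estimation is asymptotically equivalent to white noise if $s>1/2$ (Nussbaum [13], Brown *et al.* [2], Ray and Schmidt-Hieber [14]), and this fails for $s=1/2$ (Brown and Zhang [3]). Reiß [15] obtains equivalence for multivariate regression when $s>d/2$. These results make the case $s>d/2$ of our theorem the expected one. They do not say how many observations are needed below the threshold, which is our main concern. Simulating a larger clean sample from a smaller clean one is studied by Axelrod *et al.* [1]. To our knowledge, neither the order of $N_\epsilon(n)$ nor the fact that it can exceed $n$ by a power was known.

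### 1.2. Simulation strategy

Put $\beta=\alpha/(1-\alpha)$ and $q=f+\beta g\star f$, so that $Y_1$ has density $(1-\alpha)q$. Perturb $f$ by a small, rapidly oscillating function $u$. A clean observation at $x$ changes the log-likelihood by about $u(x)/f(x)$. An unlabelled one changes it only by $u(x)/q(x)$. Discarding observations cannot make up for this loss, but merging nearby ones can.

We therefore output a point only where $m+1$ observations nearly coincide, with $m+1\ge q/f$. Such clusters have intensity roughly proportional to $q^{m+1}$. If $f_0$ and $q_0$ are preliminary estimates, then
$$\Big(f_0-\frac{q_0}{m+1}\Big)+\frac{q^{m+1}}{(m+1)q_0^m}=f_0+(q-q_0)+O\big((q-q_0)^2\big).\tag{1}$$
The right side is very close to $f$. The first term on the left is known and nonnegative, so it can be simulated. The lower bound shows that no kernel can do without these clusters.

Several tools are borrowed. Poissonization and localization by a preliminary estimator are standard since [13]. Bounding a deficiency from below through a product prior is the method of [3]; see also [1, 14]. Close pairs of design points are used for variance estimation in [16]. For $s\ge d/2$ we use an approximate Bernoulli factory in the spirit of [8], and the recursion for parking on a tree [4, 6].

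## 2. SIMULATION OF A CLEAN SAMPLE

### 2.1. Preliminary on Hölder balls and local odds

Let $s>0$ and $k=\lceil s\rceil-1$. The Hölder norm is
$$\|f\|_{C^s}=\max_{|\nu|\le k}\|\partial^\nu f\|_\infty+\max_{|\nu|=k}\sup_{x\ne y}\frac{|\partial^\nu f(x)-\partial^\nu f(y)|}{|x-y|^{s-k}} .$$
For $M,b>0$, let
$$\mathcal F=\{f\text{ density on }\mathbb X:\ \|f\|_{C^s}\le M,\ \inf_Df\ge b\}.$$
We assume that some density satisfies both inequalities strictly.

The odds that an observation at $x$ is blurred are $\beta\,g\star f(x)/f(x)$. Define
$$r=\sup_{f\in\mathcal F}\sup_{x\in D}\frac{\alpha\,g\star f(x)}{(1-\alpha)f(x)},\qquad m=\lceil r\rceil .$$
We have $r\le\beta M/b$. Also $r>0$, since $\mathcal F$ contains positive densities. Finally, set
$$\tau=\begin{cases}1,&s\le2,\\[2pt] \dfrac{2(s+d)}{s(d+2)},&s>2,\end{cases}\qquad\qquad \gamma=1+\frac m{m+\tau}\Big(\frac d{2s}-1\Big)_+ .\tag{2}$$

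Let $\bar D=D\cup\{\partial\}$, equipped with Lebesgue measure on $D$ and a unit mass at $\partial$. On the torus, $\partial$ is omitted throughout. With $f(\partial)=1-\int_Df$, a clean observation has density $f$ on $\bar D$. By equicontinuity, $f(\partial)$ is bounded away from zero on $\mathcal F$.

Constants $c,C$, and those implied by $O(\cdot)$, depend only on $(d,s,M,b,G)$ unless indicated otherwise.

### 2.2. Construction of the kernel

*A preliminary estimator.* Set $q(\partial)=0$ and $\mathbf Rf=f-q$ on $\bar D$. Then $\mathbf Rf(x)=\mathbb E\,W(x,Y_1)$ for the bounded function
$$W(x,y)=-\beta\,(g\star\mu)(x-y)\quad(x\in D),\qquad W(\partial,y)=1-\mu(D-y).$$
Write $\|\varphi\|_*=\sup_z\|\varphi\|_{L_4(z+D)}$, and let $\|\cdot\|_2$ be the norm of $L_2(\bar D)$.

**Lemma 1.** *From $\lceil t\rceil$ observations, $t\geq1$, one can construct $f_0\in\mathcal F$ such that for all $f\in\mathcal F$*
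$$\mathbb E\|f-f_0\|_*^2\le Ct^{-2s/(2s+d)},\qquad \mathbb E\|\mathbf Rf-\mathbf Rf_0\|_2\le Ct^{-1/2}.$$

We compute $f_0$ on a separate part of the sample and write
$$q_0=f_0+\beta g\star f_0,\qquad u=f-f_0,\qquad v=q-q_0,\qquad \mathbf Ru=\mathbf Rf-\mathbf Rf_0,$$
with $q_0(\partial)=0$. Then $u=v+\mathbf Ru$ on $\bar D$, $\|v\|_{C^s}\le C$ and $\|v\|_*\le C\|u\|_*$.

*Poissonization.* Batches of Poisson size turn $N$ observations into independent Poisson processes of intensities $t_iq$, provided $\sum t_i\le(1-\alpha)N/2$. This fails with probability $O(1/N)$. Conversely, a Poisson process of intensity $2nf$ on $\bar D$ yields $n$ clean observations, except with probability $O(1/n)$. It is therefore enough to approximate the latter process.

*A local statistic.* Let $\Pi$ be a Poisson process of intensity $tq$, let $Q$ be a cube with $t|Q|\le1$, and let $\ell$ be a bounded function on $Q$. Define
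$$V(\Pi,Q,\ell)=e^{t\int_Qq_0}\times\begin{cases}\ell(y)/t&\text{if }\Pi\cap Q=\{y\},\\ -\int_Q\ell q_0&\text{if }\Pi\cap Q=\emptyset,\\ 0&\text{otherwise.}\end{cases}$$
Given $f_0$, its mean is $e^{-t\int_Qv}\int_Q\ell v$. Writing $\langle v\rangle_Q=|Q|^{-1}\int_Q|v|$, we obtain
$$|V|\le C\|\ell\|_\infty/t,\qquad \Big|\mathbb EV-\int_Q\ell v\Big|\le C|Q|\,\|\ell\|_\infty\langle v\rangle_Q^2 .\tag{3}$$

*Scales for $s<d/2$.* Put
$$\sigma_n=n^{-(d/(2s)-1)/(m+\tau)},\qquad h_n=(\sigma_nn^{-\gamma})^{1/d},\qquad a_n=\begin{cases}1,&s\le2,\\ \sigma_n^{2/(d+2)},&s>2,\end{cases}$$
and $H_n=h_n/\sqrt{a_n}$, $\lambda_n=n^\gamma H_n^d$. Substitution gives
$$n^\gamma(n^\gamma h_n^d)^m=n,\qquad a_nH_n^s=n^{-1/2},\qquad \lambda_n=\begin{cases}\sigma_n,&s\le2,\\ a_n,&s>2.\end{cases}\tag{4}$$
In particular, $\lambda_n\le a_n$ and $\lambda_n$ is a negative power of $n$. Fix an integer $L$ such that $n\lambda_n^L\to0$.

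**Procedure A ($s<d/2$).** Fix a small $\theta>0$. Let $t=\theta^{-d-1}n^\gamma$, let $H\in(\theta H_n/2,\theta H_n]$ be a power of $2$, and let $h=H\sqrt{a_n}$. Compute $f_0$ from $\lceil t\rceil$ observations. Partition $D$ into cubes $Q$ of side $H$, and let $Q^+$ be the concentric cube of side $3H$.

Let $K\varphi(x)$ be the average of $\varphi$ over $x+[-h,h]^d$. For $x\in Q$, define
$$\mathcal L_x(\varphi)=m\Big(\frac{\varphi(x)}{q_0(x)}-\frac{K\varphi(x)}{Kq_0(x)}\Big),\qquad \pi(x)=\frac{4nL^{m+1}}{(m+1)\,t\,\{t(2h)^dKq_0(x)\}^m}.$$
If $s\le2$, put $\ell_x=0$. If $s>2$, let $\ell_x$ be the polynomial of degree at most $k$ satisfying $\int_Q\ell_xP=\mathcal L_x(P)$ for all polynomials $P$ of degree at most $k$.

A *draw* from a set of $Z$ points succeeds with probability $\min(Z,L)/L$, and then returns one of the points uniformly. A *trial* in $Q$ uses independent Poisson processes $\Pi_0,\dots,\Pi_{m+1}$ of intensity $tq$ on $Q^+$. It performs the following steps and outputs nothing if one of them fails.

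1. Draw a point $x$ from $\Pi_0\cap Q$.
2. For each $i=1,\dots,m$, draw from $\Pi_i\cap(x+[-h,h]^d)$.
3. Output $x$ with probability $\pi(x)\{1+V(\Pi_{m+1},Q,\ell_x)\}/2$.

Independently in each cube, run as many independent trials as there are fixed points in a uniform permutation of $L$ objects. Add to the outputs an independent Poisson process on $\bar D$ of intensity
$$2n\Big(f_0-\frac{q_0}{m+1}\Big).\tag{5}$$
This is nonnegative because $f_0\in\mathcal F$ and $r\le m$.

**Proposition 1.** *Let $s<d/2$. For small $\theta$ and large $n$, Procedure A is well defined and uses at most $C_\theta n^\gamma$ observations. Its error in total variation is at most $C\theta^c+o(1)$, uniformly over $\mathcal F$.*

**Procedure B ($s\ge d/2$).** Fix a small $\theta>0$ and compute $f_0$ from $\lceil n/\theta\rceil$ observations. Let $B=2\max(M,1)$, and let $H$ be the largest power of $2$ with $2BnH^d\le\theta$. Generate *candidates* from a Poisson process of constant intensity $2Bn$ on $\bar D$.

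Go through the dyadic subcubes of $D$ with sides $H,2H,\dots,1$, in that order. Each cube is assigned to one of the still unassigned candidates it contains, if there is any. The procedure fails if a candidate in $D$ remains unassigned.

For a candidate $x$ with cube $Q$, let $\ell_x$ be the polynomial of degree at most $k$ with $\int_Q\ell_xP=P(x)$ for all $P$ of degree at most $k$. Using a fresh Poisson process $\Pi$ of intensity $q/|Q|$ on $Q$ and a fresh observation $Y$, form
$$U=B^{-1}\{V(\Pi,Q,\ell_x)+W(x,Y)-\mathbf Rf_0(x)\}.$$
For $x=\partial$, omit $V$. Since $\|\ell_x\|_\infty\le C/|Q|$, (3) gives $|U|\le C_0$ for a constant $C_0$.

Fix an odd integer $J$ so large that $c_J=J\binom{J-1}{(J-1)/2}2^{1-J}$ satisfies $C_0/c_J\le\inf_{\mathcal F}\inf_{\bar D}f/B$. From independent copies $U_1,\dots,U_J$, draw independent signs with conditional means $U_i/C_0$, and let $\mathrm{Maj}\in\{-1,1\}$ be their majority. Keep $x$ with probability $f_0(x)/B+(C_0/c_J)\mathrm{Maj}$.

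**Proposition 2.** *Let $s\ge d/2$ and let $\theta$ be small. Procedure B uses at most $C_\theta n$ observations. Uniformly over $\mathcal F$, its error in total variation is $o(1)$ if $s>d/2$, and at most $C\sqrt\theta+o(1)$ if $s=d/2$.*

### 2.3. Matching upper and lower bounds

**Theorem 1.** *Assume (A1) and (A2). Let $d\ge1$, $s>0$, $0<\alpha<1$, and let $\gamma$ be given by (2).*

1. *For every $\epsilon\in(0,1)$ there are $c_\epsilon,C_\epsilon>0$ such that, for all large $n$,*
$$c_\epsilon n^\gamma\le N_\epsilon(n)\le C_\epsilon n^\gamma .$$
*In particular, $\Delta(N,n)\to0$ if $N/n^\gamma\to\infty$, and $\Delta(N,n)\to1$ if $N/n^\gamma\to0$.*

2. *There is an integer $C$ with $\Delta(Cn,n)\to0$ if and only if $s>d/2$.*

The lower bounds rest on the following statement.

**Proposition 3.** *There are a cube $D_0\subset D$ and constants $\eta\in(0,1)$, $C>0$ with the following property. Let $N\ge n$ and $0<h\le H$ depend on $n$, the side of $D_0$ being a multiple of $H$, and put $a=h^2/H^2$. Suppose that, for some constants $0<A\le A'$,*
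$$NH^d\le\eta a,\qquad N(Nh^d)^m\le\eta n,\qquad \frac{H^s\log^2n}a\to0,\qquad A\le\sqrt n\,aH^s\le A' .\tag{6}$$
*Then $\liminf_n\Delta(N,n)\ge A^2/(A^2+C)$.*

All proofs are in Section 5.

## 3. DISCUSSION

### 3.1. Discussion on the exponent

With labels, $(1+o(1))n/(1-\alpha)$ observations suffice. Theorem 1 shows that the labels are worth at most a constant factor if $s\ge d/2$, and a power of $n$ otherwise. The second case already occurs for Lipschitz densities in dimension three, however small $\alpha>0$ is. Estimation rates do not reveal this, since Lemma 1 attains the usual rate $t^{-s/(2s+d)}$ for every $s$.

One could also estimate $f$ and resample from the estimate. Making the estimation error smaller than $n^{-1/2}$ takes $n^{1+d/(2s)}$ observations. When $s<d/2$ we have $\gamma<d/(2s)$, so Procedure A saves more than a factor $n$. If moreover $m=1$ and $s\le2$, it needs only the square root of that number.

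### 3.2. The role of one half

The iteration of [5] requires clean observations to be the majority. Its counterpart here is local: $m=1$ exactly when, at every point of $D$ and for every $f\in\mathcal F$, an observation is at least as likely to be clean as blurred.

For $s<d/2$, this condition is the first of infinitely many thresholds that no method can avoid. Indeed, $r$ is proportional to $\alpha/(1-\alpha)$, and $\gamma$ jumps whenever $r$ passes an integer. On the torus, $r\to\alpha/(1-\alpha)$ as $b\uparrow1$, so the jumps approach $\alpha=\frac12,\frac23,\frac34,\dots$

### 3.3. The change at $s=2$

A cluster of diameter $h$ averages $q$ with positive weights, which leaves a bias of order $h^2$. Negative weights must come from the absence of points, and a cube of side $H$ supplies a total weight of order $NH^d$ in this way. Cancelling the bias requires weight $h^2/H^2$. The balance $NH^d=h^2/H^2$ produces the value of $\tau$ in (2), and Proposition 3 shows that it cannot be improved.

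Our kernels use the knowledge of $G$ and $\mathcal F$. We do not address adaptation or optimal constants.

## 4. AN EXAMPLE

On the torus take $g\equiv1$, so that a blurred observation is a uniform background point. Both assumptions hold for all $\alpha<1$. Let $b=1/2$, and let $M$ be large enough for some $f\in\mathcal F$ to take the value $1/2$. Then $r=2\alpha/(1-\alpha)$, and Theorem 1 gives the following exponents.

| $(d,s)$ | $0<\alpha\le\frac13$ | $\frac13<\alpha\le\frac12$ | $\frac12<\alpha\le\frac35$ | limit as $\alpha\uparrow1$ |
|---|---|---|---|---|
| $(2,1)$ | $1$ | $1$ | $1$ | $1$ |
| $(3,1)$ | $5/4$ | $4/3$ | $11/8$ | $3/2$ |
| $(8,2)$ | $3/2$ | $5/3$ | $7/4$ | $2$ |
| $(8,3)$ | $31/26$ | $51/41$ | $71/56$ | $4/3$ |

TABLE 1. Values of $\gamma$ for a uniform background.

## 5. PROOFS

### 5.1. Preliminary

The Hellinger affinity of two Poisson processes with integrable intensities $\rho_1,\rho_2$ is $\exp\{-\frac12\int(\sqrt{\rho_1}-\sqrt{\rho_2})^2\}$. Hence their total variation distance is at most
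$$\Big(\int\frac{(\rho_1-\rho_2)^2}{\rho_2}\Big)^{1/2}.\tag{7}$$

*Proof of Lemma 1.* Let $\hat p$ be a kernel estimator of $p=G\star f$, with a bounded, compactly supported kernel of order $k$ and bandwidth $w=t^{-1/(2s+d)}$. Its bias is uniformly $O(w^s)$. Since $p$ is a bounded density, Rosenthal's inequality gives
$$\mathbb E\int_{\mathbb X}|\hat p-\mathbb E\hat p|^4\le C\{(tw^d)^{-2}+(tw^d)^{-3}\}\le Cw^{4s}.$$
The norm $\|\cdot\|_*$ is translation invariant and is dominated by both the $L_\infty$ and $L_4$ norms. So $\hat f=\mu\star\hat p$ satisfies $\mathbb E\|\hat f-f\|_*^2\le Cw^{2s}$; this is the transfer argument of [5].

The empirical mean $\hat R$ of the functions $W(\cdot,Y_i)$ satisfies $\mathbb E\|\hat R-\mathbf Rf\|_2^2\le C/t$. For $f'\in\mathcal F$, put
$$\Gamma(f')=w^{-s}\|f'-\hat f\|_*+\sqrt t\,\|\mathbf Rf'-\hat R\|_2 .$$
Then $\mathbb E\Gamma(f)^2\le C$. In the uniform norm, $\Gamma$ is continuous and $\mathcal F\subset C_0(\mathbb X)$ is separable. Let $f_0$ be the first element of a fixed dense sequence with $\Gamma(f_0)\le\inf_{\mathcal F}\Gamma+1$. The triangle inequality gives
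$$w^{-s}\|f-f_0\|_*+\sqrt t\,\|\mathbf Rf-\mathbf Rf_0\|_2\le2\Gamma(f)+1 .\qquad\square$$

In the next two proofs we condition on $f_0$ until the last step.

### 5.2. Proof of Proposition 1

Write $a=a_n$ and $\lambda=tH^d\asymp\lambda_n/\theta$. For fixed $\theta$, we have $\lambda\to0$ and $n\lambda^L\to0$. For large $n$, $Kq_0\ge b/2$ on $D$.

*Step 1: the weights.* We claim that
$$\|\ell_x\|_{L_\infty(Q)}\le CaH^{-d},\qquad \Big|\int_Q\ell_xv-\mathcal L_x(v)\Big|\le CaH^s .\tag{8}$$
At the point $x$,
$$\frac{\mathcal L_x(\varphi)}m=\frac{\varphi-K\varphi}{Kq_0}+\varphi\,\frac{Kq_0-q_0}{q_0\,Kq_0}.$$
The averaging window is symmetric, so $K$ preserves affine functions. If $s\le2$, this gives $|\mathcal L_x(v)|\le Ch^s=CaH^s$, which proves (8). If $s>2$, it gives
$$|\mathcal L_x(\varphi)|\le Ch^2\sup_{Q^+}\big(|\varphi|+|\nabla^2\varphi|\big).\tag{9}$$
By scaling and equivalence of norms on polynomials of degree at most $k$, we get $|\mathcal L_x(P)|\le CaH^{-d/2}\|P\|_{L_2(Q)}$. Thus $\|\ell_x\|_{L_2(Q)}\le CaH^{-d/2}$, and the first bound in (8) follows.

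For the second bound, subtract from $v$ its Taylor polynomial of degree $k$, on which the two functionals agree. On $Q^+$ the remainder is $O(H^s)$ and its second derivatives are $O(H^{s-2})$. By (9) and the first bound, both functionals applied to the remainder are $O(aH^s)$.

*Step 2: feasibility.* By (4), $t(th^d)^m\ge cn/\theta$, so $\pi\le C\theta$. If $s\le2$, then $V=0$. If $s>2$, then (3), (8) and $\lambda_n=a$ give $|V|\le Ca/\lambda\le C\theta$. So the acceptance probabilities lie in $[0,1]$ when $\theta$ is small.

Colour the cubes by their indices modulo $4$. Cubes of the same colour have disjoint enlargements $Q^+$. Hence $4^dL(m+2)$ independent Poisson processes of intensity $tq$ on $\mathbb X$ supply all trials with independent inputs. This takes $Ct$ observations.

*Step 3: one trial.* If $Z$ is a Poisson variable, then
$$0\le\mathbb EZ-\mathbb E\min(Z,L)\le\mathbb E[Z(Z-1)\cdots(Z-L)]=(\mathbb EZ)^{L+1}.$$
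Each draw therefore returns a point with subprobability density $(tq/L)(1+O(\lambda^L))$ on its region. By the choice of $\pi$, the output of a trial has subprobability density $2nF$ on $Q$, where
$$F(x)=\frac{q(x)}{m+1}\Big(\frac{Kq(x)}{Kq_0(x)}\Big)^m\big(1+\mathbb EV(\Pi_{m+1},Q,\ell_x)\big)\big(1+O(\lambda^L)\big).$$
By (3) and (8), $\mathbb EV=\mathcal L_x(v)+O(aH^s+\langle v\rangle_Q^2)$. Factor out $q_0/(m+1)$ and expand the product. The first order terms sum to
$$\frac v{q_0}+m\frac{Kv}{Kq_0}+\mathcal L_x(v)=(m+1)\frac v{q_0}.$$
All factors are bounded and $|\mathcal L_x(v)|\le C(|v|+|Kv|)$. We obtain the precise form of (1):
$$F=\frac{q_0}{m+1}+v+e,\qquad |e|\le C\big(v^2+(Kv)^2+\langle v\rangle_Q^2+aH^s+\lambda^L\big).$$
With $e(\partial)=0$, Jensen's inequality yields
$$\|e\|_2\le C(\|u\|_*^2+aH^s+\lambda^L).\tag{10}$$

*Step 4: from trials to a Poisson process.* If the number of trials in each cube were Poisson with mean $1$, the outputs would form a Poisson process of intensity $2nF$. Given their number, the outputs in a cube have the same law in this scheme and in ours. So it suffices to compare the numbers of outputs.

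Let $\omega=2n\int_QF\le CnH^d\le C\lambda$ be the success probability of a trial. The number of fixed points has factorial moments equal to $1$ up to order $L$, and to $0$ beyond. The generating functions of the two numbers of outputs are thus
$$\sum_{j\ge0}\frac{\omega^j(z-1)^j}{j!}\qquad\text{and}\qquad\sum_{j=0}^L\frac{\omega^j(z-1)^j}{j!}.$$
Their coefficients differ in $\ell_1$ by at most $\sum_{j>L}(2\omega)^j/j!\le C\omega^{L+1}$. Summing over the $H^{-d}$ cubes gives an error of at most $Cn\lambda^L=o(1)$.

*Step 5: conclusion.* After adding (5), the intensity is $2n(f_0+v+e)=2n(f-\mathbf Ru+e)$. By (7), (10) and Lemma 1, the total error is at most
$$C\sqrt n\,\big(t^{-1/2}+t^{-2s/(2s+d)}+aH^s\big)+o(1).$$
The first term tends to zero because $\gamma>1$. Since $m/(m+\tau)\ge1/2$, we have $\gamma\ge(2s+d)/(4s)$, so the second is at most $C\theta^{2s(d+1)/(2s+d)}$. The third is at most $C\theta^s$ by (4). $\square$

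### 5.3. Proof of Proposition 2

*Step 1: the assignment.* Let $\nu_j$ be the number of unassigned candidates in a given cube of side $2^jH$ when its turn comes. Then $\nu_0$ is Poisson with mean $2BnH^d\le\theta$, and $\nu_{j+1}$ is a sum of $2^d$ independent copies of $(\nu_j-1)_+$.

Set $z=2^{d+2+2s}$ and $\phi_j=\mathbb Ez^{\nu_j}-1$. For small $\theta$, $\phi_0\le CnH^d\le1$. For every integer $\nu\ge0$ we have $z^{(\nu-1)_+}-1\le(z^\nu-1)/z$. By induction,
$$\phi_{j+1}\le(1+\phi_j/z)^{2^d}-1\le2^{d+1}\phi_j/z=2^{-1-2s}\phi_j .$$
A cube of side $2^jH$ is therefore used with probability at most $CnH^d2^{-j(1+2s)}$. Applied to $D$ itself, this shows that failure has probability $o(1)$. Summing over all cubes, with Jensen's inequality for the second term, gives
$$\mathbb E\sum_{Q\text{ used}}\big(|Q|^{2s/d}+\langle v\rangle_Q^4\big)\le Cn\big(H^{2s}+\|u\|_*^4\big).\tag{11}$$

Each cube is used at most once. So level $j$ requires only $J$ Poisson processes of intensity $(2^jH)^{-d}q$. Together with the $J$ further observations per candidate, this takes at most $Cn/\theta$ observations, with probability tending to one.

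*Step 2: the decisions.* By (3) and Taylor's formula,
$$B\,\mathbb EU=v(x)+\mathbf Ru(x)+O(|Q|^{s/d}+\langle v\rangle_Q^2)=u(x)+O(|Q|^{s/d}+\langle v\rangle_Q^2).$$
The majority of $J$ independent signs of mean $y$ has mean $c_Jy+O(y^2)$. Given the candidates, the decisions are independent, and $x$ is kept with probability
$$f(x)/B+O\big(|Q|^{s/d}+\langle v\rangle_Q^2+u(x)^2\big).$$
At $x=\partial$ the terms involving $Q$ are absent, and $|u(\partial)|\le\|u\|_*$.

Keeping each candidate with probability exactly $f(x)/B$ would give a Poisson process of intensity $2nf$. These ideal probabilities lie in $[c,1/2]$. By subadditivity of the squared Hellinger distance, the squared conditional total variation error is at most $C$ times the sum of the squared errors in the probabilities. Moreover, $\mathbb E\sum_xu(x)^4\le Cn\|u\|_*^4$. By (11) and Lemma 1, the total error is at most
$$C\sqrt n\,\big\{(\theta/n)^{s/d}+(\theta/n)^{2s/(2s+d)}\big\}+o(1).$$
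Both exponents exceed $1/2$ if $s>d/2$, and equal $1/2$ if $s=d/2$. $\square$

### 5.4. Proof of Proposition 3

*Step 1: a prior.* In this proof $f_0$ is deterministic. We have $r>m-1$, and $\mathcal F$ is convex. So we may choose $f_0$ satisfying both constraints of $\mathcal F$ strictly, such that $q_0=f_0+\beta g\star f_0$ exceeds $mf_0$ somewhere in $D$. By continuity, there are a cube $D_0\subset D$ and constants $\kappa,\eta_0>0$ with
$$m\sup_{D_0}f_0\le(1-\eta_0)\kappa,\qquad \kappa\le\inf_{D_0}q_0 .\tag{12}$$
Partition $D_0$ into cubes $Q_j$ of side $H$ with centres $x_j$. Let $D^\circ$ be the union of the concentric cubes of side $H/2$, so that $|D^\circ|=2^{-d}|D_0|$. Note that $nH^d\le1$ by (6).

Fix a smooth function $0\le\chi\le1$ with compact support in $(-\frac12,\frac12)^d$, equal to $1$ on $I=[-\frac14,\frac14]^d$. Define maps into $\mathbb R^{d+2}$ by
$$\Phi(z)=\chi(z)\,(1,z,|z|^2),\qquad \Psi(z)=\mathbf 1_I(z)\,(a-|z|^2,\,2z,\,-1).$$
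They are chosen so that
$$\Psi(z)\cdot\Phi(z')=\mathbf 1_I(z)\,\chi(z')\,(a-|z-z'|^2).\tag{13}$$

Let the $\xi_j$ be independent and uniform on $\{-1,1\}^{d+2}$, and let $\zeta=c_0H^s$. Put
$$u_\xi(x)=\zeta\sum_j\xi_j\cdot\Phi\Big(\frac{x-x_j}H\Big),\qquad \psi_\xi(x)=\sum_j\xi_j\cdot\Psi\Big(\frac{x-x_j}H\Big),\qquad \psi_\xi(\partial)=0.$$
Let $f_\xi=(f_0+u_\xi)/c_\xi$, where $c_\xi=1+\int u_\xi$ tends to $1$ uniformly in $\xi$. Since $\|u_\xi\|_{C^s}\le Cc_0$, all $f_\xi$ belong to $\mathcal F$ for a small fixed $c_0$ and large $n$.

Given $\xi$, let $X=(X_1,\dots,X_n)$ be a clean sample from $f_\xi$. We will distinguish it from any simulated sample by means of
$$S(X)=\sum_{i=1}^n\psi_\xi(X_i).$$

*Step 2: removing the convolution.* Up to an error $o(1)$, the $N$ observations can be extracted from a Poisson process of intensity $2N(q_0+u_\xi+\beta g\star u_\xi)$.

By (A1), $\sup_{y\in D}g(\cdot-y)$ has an integrable majorant $\bar g$. Independence of the signs gives
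$$\mathbb E(g\star u_\xi)^2\le C\zeta^2\sum_j(g\star\mathbf 1_{Q_j})^2\le C\zeta^2H^d\,\bar g\;(g\star\mathbf 1_{D_0}).$$
Also $q_0+u_\xi\ge\beta b\,g\star\mathbf 1_{D_0}$. By (7), deleting $\beta g\star u_\xi$ from the intensity costs at most $C\zeta(NH^d)^{1/2}=o(1)$, on average over $\xi$.

By (12), the remaining process is the union of an independent process with known law and a Poisson process $\Pi$ of intensity $2N(\kappa+u_\xi)\mathbf 1_{D_0}$.

Take a kernel whose error is $\Delta(N,n)+o(1)$. It yields a sample $X'$, generated from $\Pi$ and independent randomness, such that the laws of $(\xi,X')$ and $(\xi,X)$ are within $\Delta(N,n)+o(1)$. On an enlarged probability space we may therefore assume
$$\mathbb P(X=X')\ge1-\Delta(N,n)-o(1).\tag{14}$$

*Step 3: the clean sample.* We have
$$\mathbb E[S(X)\mid\xi]=\frac n{c_\xi}\Big(\int\psi_\xi f_0+\int\psi_\xi u_\xi\Big).$$
Both integrals are sums of independent contributions from the cubes. The first is centred with variance $O(H^d)$. By (13), the second has mean $\zeta a|D^\circ|$, and its variance is $O(\zeta^2H^d)$. Set
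$$\Xi=S(X)-\mathbb E[S(X)\mid\xi]+n\int\psi_\xi f_0 .$$
Since $nH^d\le1$, $\zeta\to0$ and $n\zeta a\le c_0A'\sqrt n$, we obtain
$$S(X)=n\zeta a|D^\circ|+\Xi+o_P(\sqrt n),\qquad \mathbb E\,\Xi=0,\quad \mathbb E\,\Xi^2\le Cn.\tag{15}$$

For a sample of size $n$, let $n_j$ and $n^\circ$ be its numbers of points in $Q_j$ and $D^\circ$. Let $\mathcal E$ be the set of samples with
$$\sum_jn_j^2\le C_1n,\qquad m\,n^\circ\le(1-\eta_0/2)\,\kappa\,n|D^\circ| .$$
For a large constant $C_1$, $\mathbb P(X\in\mathcal E)\to1$. Indeed, the second inequality follows from (12) and Chebyshev's inequality. For the first, given $\xi$, the number of pairs lying in a common cube has mean $O(n^2H^d)=O(n)$ and variance $O(n^2H^d+n^3H^{2d})=O(n)$.

*Step 4: clusters are rare.* Let $Z_j$ be the number of points of $\Pi$ in $Q_j$. Given $\xi$, these are independent Poisson variables with bounded means. Call $Q_j$ *crowded* if it contains $m+1$ points of $\Pi$ at mutual distances at most $2h$. The multivariate Mecke formula [9, Theorem 4.4] gives, for $p=2,4$,
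$$\mathbb E\big[Z_j^p\mathbf 1_{\{Q_j\text{ crowded}\}}\mid\xi\big]\le CNH^d(Nh^d)^m\,\mathbb E\big[(Z_j+m+1)^p\mid\xi\big]\le C\eta nH^d .$$
Given $\xi$, the sum $\sum_{\text{crowded}}Z_j^2$ thus has mean and variance at most $C\eta n$. By (6), the number of cubes is at most polynomial in $n$. Chebyshev's inequality and the Poisson tail bound show that
$$\Omega=\Big\{\sum_{\text{crowded}}Z_j^2\le C\eta n,\quad\max_jZ_j\le\log n\Big\}$$
has probability tending to one.

*Step 5: the simulated sample.* Given $(\Pi,X')$, the $\xi_j$ are independent, and their law depends on $\Pi$ only. The likelihood of $\xi_j$ is proportional to
$$e^{-2N\int_{Q_j}u_\xi}\prod_{y\in\Pi\cap Q_j}\Big(1+\frac{u_\xi(y)}\kappa\Big)=\exp\{\zeta\,\xi_j\cdot w_j+O(\zeta^2Z_j)\},$$
where
$$w_j=\frac1\kappa\sum_{y\in\Pi\cap Q_j}\Phi\Big(\frac{y-x_j}H\Big)-2NH^d\int\Phi .$$
On $\Omega$ we have $\zeta|w_j|\le C\zeta\log n\to0$. Expanding the exponential gives
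$$\mathbb E[\xi_j\mid\Pi]=\zeta w_j+O(\zeta^2\log^2n).$$

The right side of (13) is at most $a$, and it is nonpositive when $|z-z'|>h/H$. Use this together with the first and third conditions of (6). On $\Omega$, uniformly in $j$ and $x\in Q_j\cap D^\circ$,
$$\mathbb E[\psi_\xi(x)\mid\Pi]\le\zeta a\Big(\frac1\kappa\#\{y\in\Pi\cap Q_j:|y-x|\le h\}+C\eta+o(1)\Big).$$
Outside $D^\circ$, $\psi_\xi$ vanishes. The count above is at most $Z_j$, and it is at most $m$ unless $Q_j$ is crowded.

Sum over the points of $X'$ and apply the Cauchy–Schwarz inequality to the crowded cubes. On $\Omega\cap\{X'\in\mathcal E\}$ this gives
$$\begin{aligned}\mathbb E[S(X')\mid\Pi,X']&\le\zeta a\Big(\frac{m\,n^\circ}\kappa+\frac1\kappa\sum_{\text{crowded}}n_jZ_j+(C\eta+o(1))n\Big)\\ &\le n\zeta a\big((1-\eta_0/2)|D^\circ|+C\sqrt\eta+o(1)\big)\\&\le(1-\eta_0/4)\,n\zeta a|D^\circ|,\end{aligned}\tag{16}$$
provided the constant $\eta$ is small enough and $n$ is large.

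Let
$$\Xi'=\mathbf 1_{\{X'\in\mathcal E\}}\big(S(X')-\mathbb E[S(X')\mid\Pi,X']\big).$$
The conditional variance of $S(X')$ is at most $C\sum n_j^2$. Hence $\mathbb E\,\Xi'=0$ and $\mathbb E\,\Xi'^2\le Cn$.

*Step 6: conclusion.* On $\{X=X'\}$, outside an event of probability $o(1)$, (15) and (16) imply
$$\Xi'-\Xi\ge\frac{\eta_0}8\,n\zeta a|D^\circ|\ge cA\sqrt n .$$
The left side is centred with variance at most $Cn$. Cantelli's inequality gives $\mathbb P(X=X')\le C/(C+A^2)+o(1)$, with $C$ independent of $A$ and $A'$. Together with (14), this proves the proposition. $\square$

### 5.5. Proof of Theorem 1

The deficiency $\Delta(N,n)$ is nonincreasing in $N$. Propositions 1 and 2, with $\theta$ small enough, give the upper bound in part 1 and the sufficiency in part 2.

*Lower bound for $s<d/2$.* Fix $A$ such that the bound of Proposition 3 exceeds $\epsilon$. Choose $H\in[A^{1/s}H_n,2A^{1/s}H_n]$ dividing the side of $D_0$. Put $h=H\sqrt{a_n}$ and $N=\lfloor\theta n^\gamma\rfloor$, so that $N\ge n$ for large $n$.

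By (4), the last condition of (6) holds, and the first two hold if $\theta$ is small enough in terms of $A$. For the third, note that $H^s/a_n\asymp n^{-1/2}a_n^{-2}$. If $s\le2$, then $a_n=1$. If $s>2$, then $a_n=n^{-\rho}$ with
$$\rho=\frac{d-2s}{ms(d+2)+2(s+d)}<\frac14 .$$
In both cases $H^s/a_n$ decays as a power of $n$. Proposition 3 gives $N_\epsilon(n)>\lfloor\theta n^\gamma\rfloor$ for large $n$.

*Lower bound for $s\ge d/2$.* Take $f_0$ satisfying both constraints strictly, and a smooth $\varphi\ne0$ supported in $D$ with $\int\varphi=0$. For a fixed integer $A$ and large $n$, the densities
$$f_i=f_0+iAn^{-1/2}\varphi,\qquad i=1,\dots,A,$$
belong to $\mathcal F$. From $n$ clean observations, the empirical mean of $\varphi$ identifies $i$ with error probability at most $C/A^2$.

Convolution decreases the Hellinger distance, so $\|P_{f_i}^{\otimes N}-P_{f_0}^{\otimes N}\|_{TV}\le CA^2\sqrt{N/n}$. For uniform $i$, any rule based on the blurred data therefore succeeds with probability at most $1/A+CA^2\sqrt{N/n}$. Hence
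$$\Delta(N,n)\ge1-C/A^2-1/A-CA^2\sqrt{N/n}.$$
This exceeds $\epsilon$ if we choose first $A$ large and then $N/n$ small. Part 1 follows.

*Necessity in part 2.* For $s<d/2$ it follows from part 1, since $\gamma>1$. Let $s=d/2$ and $N=C'n$ for an arbitrary integer $C'\ge1$. Choose $h=H\in[\theta n^{-1/d},2\theta n^{-1/d}]$ dividing the side of $D_0$. If $\theta$ is small enough in terms of $C'$, then (6) holds with $a=1$ and $A=\theta^s$. Proposition 3 gives $\liminf_n\Delta(C'n,n)>0$. $\square$
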